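# Dynamic Groves mechanisms with informative signals: a dimension threshold for generic uniqueness under finite recall

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether dynamic Groves mechanisms remain unique when transfers may depend on public signals that are correlated with the players' types. We consider smooth Markov environments with non-explosive types, and bounded transfers that eventually forget each period's data. Suppose the signal is payoff-irrelevant and its law depends on the types and the action through $k$ parameters. Suppose also that welfare is strongly concave in the action and that the efficient action is interior and responds monotonically to some coordinate of each type. Then uniqueness holds for generic signals if and only if every player's type has at least $k+2$ dimensions. Under nondegeneracy conditions, sufficiency extends to generic environments in which one player's type affects the others' future types through the signal. For transfers with unlimited recall, we give a geometric sufficient condition for uniqueness and an example in which uniqueness fails.

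Keywords: Groves mechanism, dynamic mechanism design, correlated types, payoff equivalence, ex-post incentive compatibility

## 1 Introduction

Much of what is known about the cost of efficiency rests on the uniqueness of Groves mechanisms. Green and Laffont (1977), Walker (1978), Holmström (1979) and Carbajal (2010) give conditions under which no other transfers make the efficient decision rule strategy-proof. Information rents are then determined, and questions about participation and budget balance reduce to a calculation. Cavallo (2008) and Yoon (2020, 2021) carry uniqueness over to dynamic environments. There the Groves class includes the dynamic pivot mechanism of Bergemann and Välimäki (2010) and the team mechanism of Athey and Segal (2013).

These dynamic uniqueness results assume that types evolve independently across players, as does the payoff equivalence theorem of Pavan *et al.* (2014). The static theorems need no such assumption, since dominant strategies do not involve beliefs. In a dynamic environment, however, the designer can ask a player to bet on any later event that is correlated with his type. Such bets can remove information rents altogether (Crémer and McLean, 1988; Riordan and Sappington, 1988; McAfee and Reny, 1992). Liu (2018) and Noda (2019) show that they remain powerful under periodic ex-post incentive compatibility. It is thus natural to regard dynamic uniqueness as a knife-edge consequence of independence. We show that this is not so when types have sufficiently many dimensions, and we determine how many are needed.

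Section 2 adds a public signal to a smooth version of Yoon's (2020) environment. The law of the signal depends on the current types and action through $k$ parameters. A success or failure has $k=1$, and so does a cost figure observed with additive noise. Transfers are bounded, but no bound is prescribed. They have *finite recall* if the data of each period are eventually forgotten. This class contains the stationary transfers studied by Yoon.

Section 3 contains the results. Theorem 1 concerns payoff-irrelevant signals and a smooth efficient action that responds to each player's type. If every type has at least $k+2$ dimensions, then for generic signals every outcome efficient and periodic ex-post incentive compatible mechanism with finite recall is a dynamic Groves mechanism. This holds at every discount factor for which types are non-explosive, and even when the law of the signal sequence identifies the type. Under concavity and monotonicity conditions, uniqueness fails on an open set of signals as soon as one type has at most $k+1$ dimensions. Theorem 2 extends generic uniqueness to nondegenerate environments in which the signal moves future types. Two corollaries treat revenue and interdependent values. Theorem 3 gives a condition for uniqueness with unlimited recall, and an example shows that finite recall cannot simply be dropped from Theorem 1. Section 4 concludes.

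Characterizations of payoff equivalence such as Heydenreich *et al.* (2009) and Carbajal (2010) do not apply here, because the value of a contingent transfer depends on the true type. The best-known limits on the use of correlation rely on risk aversion or limited liability (Robert, 1991), or on different types holding the same beliefs (Neeman, 2004; Heifetz and Neeman, 2006). They show that *some* rent survives. In our results, players are risk neutral and rents keep exactly their Groves form. The idea that multi-dimensional incentive constraints are generically overdetermined comes from Jehiel and Moldovanu (2001) and Jehiel *et al.* (2006), who use it to rule out decision rules. We use it to rule out bets. The envelope argument follows Milgrom and Segal (2002), and the condition of Theorem 3 is verified with the Chow–Rashevskii theorem.

## 2 The Dynamic Groves Mechanism

### 2.1. The environment

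Players $i=1,\dots,n$ interact in periods $t=0,1,\dots$. In period $t$, player $i$ privately observes $\theta_i^t\in\Theta_i\subset\mathbb R^{d_i}$, an action $a^t\in A\subset\mathbb R^m$ is chosen, and he pays $z_i^t$. His total payoff is
$$\sum_{t=0}^\infty\delta^t\big(v_i(\theta_i^t,a^t)-z_i^t\big),\qquad 0<\delta<1 .$$
Let $\Theta=\prod_i\Theta_i$.

After the action is chosen, a public signal $y^t$ in a bounded Borel set $Y\subset\mathbb R^k$, $k\ge1$, is drawn from $q(\cdot\mid s(\theta^t,a^t))$. Here $\{q(\cdot\mid\sigma)\}_{\sigma\in\Sigma}$ is a fixed family of distributions, $\Sigma\subset\mathbb R^k$, and $q(\cdot\mid\sigma)$ has mean $\sigma$. We call $s:\Theta\times A\to\operatorname{int}\Sigma$ the *signal function*. There are two leading cases:

- A *finite signal* has $k+1$ outcomes $0,e_1,\dots,e_k$, where $e_l$ is the $l$th unit vector and has probability $\sigma_l$.
- An *additive signal* equals $\sigma$ plus mean-zero noise with a smooth, compactly supported density.

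The next types are then drawn independently from kernels $p_j(\cdot\mid\theta_j^t,a^t,y^t)$, whose product is denoted by $p$. The signal is *payoff-irrelevant* if no $p_j$ depends on $y$. Otherwise, a player's type can affect the future types of the others.

The sets $\Theta_i$, $A$ and $\Sigma$ are compact and convex with nonempty interior. The functions $v_i$ and $s$ are smooth, that is, restrictions of $C^\infty$ functions. Let $\|\cdot\|_\nu$ be the $C^\nu$ norm. Spaces of smooth functions carry the topology generated by all these norms. A property is *generic* if it holds on a countable intersection of open dense sets. By Baire's theorem, it then holds on a dense set.

For a bounded Borel function $u(y,\theta')$, define
$$Pu(\theta,a,\sigma)=\int_Y\int_\Theta u(y,\theta')\,p(d\theta'\mid\theta,a,y)\,q(dy\mid\sigma).$$
We will repeatedly use the following fact:
$$\text{if $u$ does not depend on $\theta_i'$, then $Pu$ does not depend on $\theta_i$.}\tag{1}$$
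Two assumptions are maintained throughout.

**Assumption 1** (smooth transitions). There are positive constants $b_\nu$ such that, for all bounded Borel $u$, the function $Pu$ is smooth and $\|Pu\|_\nu\le b_\nu\sup|u|$ for every $\nu$.

**Assumption 2** (non-explosive types). There is $\lambda<1/\delta$ such that $\theta_i\mapsto\int w\,dp_i(\cdot\mid\theta_i,a,y)$ is $\lambda$-Lipschitz for all $i,a,y$ and all $1$-Lipschitz functions $w$.

Assumption 1 holds for finite and additive signals when each $p_j$ has a density whose derivatives of each order in $(\theta_j,a)$ are bounded. Assumption 2 holds for autoregressive types whose coefficient matrix has norm below $1/\delta$. It plays the role of the equi-Lipschitz condition in Yoon (2020).

### 2.2. The general mechanism and the outcome efficient policy

A public history $h$ of length $t$ lists the report profiles and signals of periods $0,\dots,t-1$. A mechanism consists of a Borel decision rule $\hat a:\Theta\to A$, applied to the current reports $r$, and Borel transfers $z_i(h,r,y)$. The transfers of a given mechanism are bounded uniformly over all histories.

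**Definition 1.** A mechanism has *finite recall* if for every $t$ there is $T\ge t$ such that the transfers of periods $T,T+1,\dots$ do not depend on the reports and signals of periods before $t$.

Note that $T-t$ need not be bounded and that transfers may depend on the date.

Let $U_i(h,\theta)$ be player $i$'s expected continuation payoff under truth-telling. Suppose he reports $r_i$ once and is truthful afterwards. With $r=(r_i,\theta_{-i})$, he obtains
$$F_i(h,r_i,\theta)=v_i(\theta_i,\hat a(r))+Pu_{h,r}\big(\theta,\hat a(r),s(\theta,\hat a(r))\big),\tag{2}$$
where
$$u_{h,r}(y,\theta')=\delta U_i((h,r,y),\theta')-z_i(h,r,y).$$
The mechanism is *periodic ex-post incentive compatible* if $U_i(h,\theta)\ge F_i(h,r_i,\theta)$ for all $i,h,\theta,r_i$. Equality always holds at $r_i=\theta_i$. Since payoffs are bounded and discounted, these inequalities also rule out longer deviations.

The total social welfare function $W$ is the bounded solution of
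$$W(\theta)=\max_{a\in A}Q(\theta,a),\qquad Q(\theta,a)=\sum_jv_j(\theta_j,a)+\delta PW(\theta,a,s(\theta,a)).$$
Fix a Borel maximizer $a^*$. A mechanism is *outcome efficient* if $\hat a=a^*$. When the signal is payoff-irrelevant, $W$, $Q$ and $a^*$ do not depend on $s$.

We call the environment *concave* if the Hessian of $Q$ in $a$ is negative definite on $\Theta\times A$ and the maximizer is always interior. In this case $a^*$ is unique and smooth, and for some $c>0$,
$$Q(\theta,a)\le W(\theta)-c|a-a^*(\theta)|^2.\tag{3}$$

### 2.3. The dynamic Groves mechanism

**Definition 2.** An outcome efficient mechanism is a *dynamic Groves mechanism* if, for every $i$, there is a function $\Phi_i$ such that $U_i(h,\theta)=W(\theta)-\Phi_i(h,\theta_{-i})$ for all $h$ and $\theta$.

Equivalently, player $i$'s expected total transfer is $\Phi_i$ minus the total valuation of the others. This is the definition in Yoon (2020), except that $\Phi_i$ may depend on the history.

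Every bounded Borel $\Phi_i$ arises in a periodic ex-post incentive compatible mechanism. Indeed, take
$$z_i(h,r,y)=\Phi_i(h,r_{-i})-\sum_{j\ne i}v_j(r_j,a^*(r))-\delta\int\Phi_i((h,r,y),\theta'_{-i})\,p_{-i}(d\theta_{-i}'\mid r_{-i},a^*(r),y).$$
Then (2) equals $Q(\theta,a^*(r))-\Phi_i(h,\theta_{-i})$, which truth-telling maximizes. The case $\Phi_i=0$ is the team mechanism.

We say that *uniqueness holds under finite recall* if every outcome efficient and periodic ex-post incentive compatible mechanism with finite recall is a dynamic Groves mechanism.

## 3 The Uniqueness Results

When player $i$ is fixed, we write $\theta=(x,\tau)$ with $x=\theta_i$ and $\tau=\theta_{-i}$, and we let $d=d_i$. The symbol $\partial_i$ denotes differentiation in $x$ with all other arguments held fixed. Given $\hat a$ and $s$, define
$$G(\theta)=\big(\theta,\hat a(\theta),s(\theta,\hat a(\theta))\big),\qquad\alpha(\theta)=(\partial_is)(\theta,\hat a(\theta)).$$
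The $k\times d$ matrix $\alpha$ has rows $\alpha_1,\dots,\alpha_k$. It measures how the signal responds to the true type when the action does not change.

**Lemma 1.** *In a periodic ex-post incentive compatible mechanism, $U_i(h,\cdot,\tau)$ is Lipschitz, uniformly in $h$ and $\tau$. Its gradient is almost everywhere equal to*
$$\Gamma(x)=(\partial_iv_i)(x,\hat a(\theta))+(\partial_iPu_{h,\theta})(G(\theta))+\beta(x)\alpha(\theta),\tag{4}$$
*where $\beta(x)=(\partial_\sigma Pu_{h,\theta})(G(\theta))$ is bounded and measurable. The subscript of $u_{h,\theta}$ is held fixed in these derivatives. Along any Lipschitz curve $x(\cdot)$ in $\Theta_i$, the derivative of $U_i(h,x(\cdot),\tau)$ is $\Gamma\cdot\dot x$ almost everywhere.*

Proof: See the appendix. *Q.E.D.*

The last term of (4) is absent under independence. The row vector $\beta$ is the marginal stake that the player has in the signal. The following property says that no stake can enter such a formula. Let $\mathcal H$ be the set of smooth functions $H$ on $\Theta\times A\times\Sigma$ with $\sup_\nu\|H\|_\nu/b_\nu<\infty$.

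**Definition 3.** A pair $(\hat a,s)$ with $\hat a$ smooth satisfies *Property R* for player $i$ if the following holds for every $\tau\in\Theta_{-i}$ and $H\in\mathcal H$. Whenever a Lipschitz function $\Psi$ and a bounded measurable function $\beta$ satisfy
$$\nabla\Psi(x)=(\partial_iH)(G(x,\tau))+\beta(x)\alpha(x,\tau)\quad\text{a.e. on }\Theta_i,\tag{5}$$
we have $\beta=0$ almost everywhere.

**Lemma 2.** *Consider a periodic ex-post incentive compatible mechanism with finite recall, and suppose $(\hat a,s)$ satisfies Property R for player $i$.*

*(a) If $h$ and $h'$ have the same length, then $U_i(h,\theta)-U_i(h',\theta)$ does not depend on $\theta_i$.*

*(b) If $\hat a=a^*$, then $W(\theta)-U_i(h,\theta)$ does not depend on $\theta_i$.*

Proof: See the appendix. *Q.E.D.*

Call a smooth decision rule *responsive* if $\partial_i\hat a(\theta_i,\theta_{-i})\neq0$ for every $i$, every $\theta_{-i}$ and almost every $\theta_i$. The next lemma is the main step of the paper.

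**Lemma 3.** *Let $\hat a$ be smooth and responsive, and let $d_i\ge k+2$. For generic $s$, the pair $(\hat a,s)$ satisfies Property R for player $i$. This holds for any positive sequence $(b_\nu)$ in the definition of $\mathcal H$.*

Proof: See the appendix. *Q.E.D.*

The number $k+2$ arises as follows. With this many dimensions, the type can move in a direction that leaves unchanged both the $k$ signal parameters and one coordinate of the action. Along such a movement, (5) leaves the designer almost no freedom to vary the stake. The sensitivity of the signal to the action, on the other hand, can vary arbitrarily. A nonzero stake would then distort the player's preference over actions in a way that cannot be corrected.

**Theorem 1.** *Assume that the signal is payoff-irrelevant.*

*(a) If $a^*$ is smooth and responsive and $d_i\ge k+2$ for all $i$, then uniqueness holds under finite recall for generic $s$.*

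*(b) Suppose the environment is concave. If some player $i$ has $d_i\le k+1$ and some entry of $\partial_ia^*$ vanishes nowhere on $\Theta$, then uniqueness under finite recall fails on a nonempty open set of signal functions.*

*Thus, in a concave environment in which each $\partial_ia^*$ has a nowhere vanishing entry, uniqueness under finite recall is generic if and only if $d_i\ge k+2$ for all $i$.*

Proof: Part (a) follows from Lemmas 2 and 3, applied to each player.

For (b), relabel coordinates so that the nonvanishing entry is $\partial a_1^*/\partial x_d$. Let $\kappa=\min\{k,d\}$, which is $d$ or $d-1$. Let $\bar x$ denote the first $\kappa$ coordinates of $x$. Choose $\sigma^0\in\operatorname{int}\Sigma$ and $\gamma>0$ so small that $s^0(\theta,a)=\sigma^0+\gamma(\bar x,0)$ is a signal function. Consider any $s$ for which $\varepsilon=\|s-s^0\|_3$ is small. Then $\|\alpha_l-\gamma e_l\|_2=O(\varepsilon)$ for $l\le\kappa$.

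We first construct a function whose gradient lies in the span of $\alpha_1,\dots,\alpha_\kappa$. If $\kappa=d$, put $f(\theta)=x$. If $\kappa=d-1$, there is a unique vector field $X=e_d+\sum_{j<d}c_je_j$ orthogonal to these rows, and $\|c_j\|_2=O(\varepsilon)$. Smooth functions on a convex body have smooth extensions to the whole space with comparable $C^2$ norm (Stein, 1970, Chapter VI). Extend the $c_j$ in this way. Let $f(\theta)$ be the first $\kappa$ coordinates of the point at which the integral curve of $X(\cdot,\tau)$ through $x$ meets $\{x_d=0\}$. Then $f$ is constant along $X$, and $\|f-\bar x\|_2=O(\varepsilon)$.

In either case, $\Psi=|f|^2$ satisfies $\partial_i\Psi=\beta\alpha$, where $\beta$ is continuous and bounded independently of $\varepsilon$.

Modify the team mechanism by paying player $i$, in period $0$ only, the additional amount
$$\Psi(r)+\beta(r)\big(y-s(r,a^*(r))\big).$$
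When his type is $x$ and he reports $r_i$, he obtains $Q(\theta,a^*(r))+\Psi(\theta)+B(x)$, where
$$B(x)=\Psi(r)-\Psi(x,\tau)+\beta(r)\big(s(x,\tau,a^*(r))-s(r,a^*(r))\big).$$
Both $B$ and its gradient vanish at $x=r_i$. Its Hessian is within $O(\varepsilon)$ of that of $-|\bar x|^2$. By (3), the gain from the misreport is at most
$$-c|a^*(\theta)-a^*(r)|^2-|\bar x-\bar r_i|^2+O(\varepsilon)|x-r_i|^2.$$
Integrating $\partial_ia_1^*$ along the segment from $r_i$ to $x$ gives
$$|x-r_i|^2\le K\big(|a^*(\theta)-a^*(r)|^2+|\bar x-\bar r_i|^2\big)$$
for a constant $K$ independent of $s$. Hence the gain is nonpositive for small $\varepsilon$. No other incentive constraint is affected, and the mechanism has finite recall. Player $i$'s payoff in period $0$ is $W+\Psi$, and $\Psi$ depends on $x$. So the mechanism is not a dynamic Groves mechanism. *Q.E.D.*

When the signal moves future types, the efficient rule changes with $s$, and Lemma 3 cannot be applied directly. We now fix $p$, $q$ and $\delta$, and identify an environment with $(v_1,\dots,v_n,s)$.

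**Definition 4.** An environment is *regular* if it is concave and the following hold at every $\theta$, with $\hat a=a^*$:

(i) the marginal social value of the signal, $g(\theta)=\delta(\partial_\sigma PW)(G(\theta))$, is nonzero;

(ii) for every $i$, the matrix $\alpha(\theta)$ has rank $k$ and some row of $\partial_ia^*(\theta)$ lies outside its row space.

For instance, suppose that the one-period problem is concave and satisfies (ii), and that its value $W_0$ has $\partial PW_0/\partial\sigma_1>0$. By continuity, the environment is then regular for small $\delta$.

**Lemma 4.** *The regular environments form an open set. If $d_i\ge k+2$, then $(a^*,s)$ satisfies Property R for player $i$ in a generic regular environment.*

Proof: See the appendix. *Q.E.D.*

**Theorem 2.** *Let the kernels $p_j$ depend on the signal, and assume $d_i\ge k+2$ for all $i$. Then uniqueness holds under finite recall in a generic regular environment.*

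Proof: Apply Lemmas 2 and 4 to each player. *Q.E.D.*

The classical restrictions on revenue and budget balance therefore survive correlation.

**Corollary 1.** *Suppose uniqueness holds under finite recall, as in Theorem 1(a) or Theorem 2. Consider outcome efficient and periodic ex-post incentive compatible mechanisms with finite recall.*

*(a) Suppose each player must receive at least a continuous outside option $\underline U_i(\theta)$ in period $0$. The largest expected total revenue at the initial profile $\theta$ is*
$$\sum_i\min_{x\in\Theta_i}\big[W(x,\theta_{-i})-\underline U_i(x,\theta_{-i})\big]-(n-1)W(\theta).$$

*(b) Expected total revenue can be zero at every initial profile only if $(n-1)W$ has the form $\sum_i\Phi_i(\theta_{-i})$.*

Proof: Revenue equals $W-\sum_iU_i=\sum_i\Phi_i(\theta_{-i})-(n-1)W$, which gives (b). Participation bounds $\Phi_i$ by the minimum in (a). The team mechanism with these minima as entry fees attains the bound. *Q.E.D.*

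Lemmas 1, 2(a) and 3 use neither efficiency nor private values. For finite signals, this yields a stronger conclusion: the signal can be discarded.

**Corollary 2.** *Let the signal be finite and payoff-irrelevant, and let $d_i\ge k+2$ for all $i$. Allow the smooth valuations $v_i(\theta,a)$ to depend on all types. Fix a smooth and responsive rule $\hat a$. For generic $s$, any periodic ex-post incentive compatible mechanism with rule $\hat a$ and finite recall can be replaced by another such mechanism that has the same period-$0$ payoffs and whose transfers depend only on the date and the current reports.*

Proof: Enlarge the $b_\nu$ so that every $v_i$ belongs to $\mathcal H$, and take $s$ as in Lemma 3 for every player. Fix $i$ and one history $h_t$ of each length $t$. Let $U^t=U_i(h_t,\cdot)$ and $H^t=v_i+\delta PU^{t+1}$. Then $H^t$ belongs to $\mathcal H$ and does not depend on $\sigma$.

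The law of a finite signal is affine in $\sigma$. By Lemma 2(a) and (1), there is therefore a function $c$ such that
$$F_i(h_t,r_i,\theta)=H^t(\theta,\hat a(r))+c(r)+\beta(r)s(\theta,\hat a(r)),$$
where $\beta$ is the stake of Lemma 1. Formula (4) is an instance of (5), so $\beta(r_i,\tau)=0$ for almost every $r_i$. Hence
$$U^t(\theta)-U^t(r)\ge H^t(\theta,\hat a(r))-H^t(r,\hat a(r))$$
for almost every $r_i$, and by continuity for all $r_i$. The bounded transfers $z_i^t(r)=H^t(r,\hat a(r))-U^t(r)$ generate the continuation payoffs $U^t$. The last inequality is their incentive constraint. *Q.E.D.*

Thus, if such a rule cannot be implemented without signals, for example because of the obstruction in Jehiel and Moldovanu (2001), then generic finite signals do not help a designer with finite recall.

We next allow unlimited recall. Let $\hat a=a^*$. Call a Lipschitz curve in $\Theta_i$ *silent at $\tau$* if $\alpha(x,\tau)\dot x=0$ almost everywhere along it. At each point of a silent curve, the signal does not detect the change in type to first order. Since the action changes along the curve, its endpoints may nevertheless generate very different signals.

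**Theorem 3.** *Suppose there are constants $\Lambda,\mu$ with $\delta\Lambda\mu<1$ and compact sets $K_i\subset\Theta_i$ such that, for every $i$ and $\tau$:*

*(i) any two interior points of $\Theta_i$ are joined by a curve silent at $\tau$;*

*(ii) any two points of $K_i$ are joined by such a curve of length at most $\Lambda$;*

*(iii) $p_i(K_i\mid\cdot)=1$, and $|p_i(E\mid x,a,y)-p_i(E\mid x',a,y)|\le\mu|x-x'|$ for all Borel sets $E$ and all $x,x',a,y$.*

*Then every outcome efficient and periodic ex-post incentive compatible mechanism, with or without finite recall, is a dynamic Groves mechanism.*

Proof: Let $\Phi(h,\theta)=W(\theta)-U_i(h,\theta)$. Let $\Omega<\infty$ be the supremum over $h$ and $\tau$ of the oscillation of $\Phi(h,\cdot,\tau)$ on $K_i$. Apply Lemma 1 to the team mechanism and to the given mechanism, and subtract. The valuation terms cancel, and the stake terms vanish along a silent curve. By (1) and (iii), the remaining term has norm at most $\delta\mu\Omega$.

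Hence $\Phi(h,\cdot,\tau)$ changes along a silent curve by at most $\delta\mu\Omega$ times the length of the curve. By (ii), $\Omega\le\delta\Lambda\mu\Omega$, so $\Omega=0$. Thus $\Phi(h,\cdot,\tau)$ is constant along every silent curve. By (i) and continuity, it is constant on $\Theta_i$. *Q.E.D.*

Condition (i) can be checked with the Chow–Rashevskii theorem (Montgomery, 2002, Chapter 2). It states that if the vector fields tangent to a smooth distribution on a connected manifold, together with their iterated brackets, span every tangent space, then any two points are joined by a piecewise smooth curve tangent to the distribution.

Let $k=m=1$ and let $a^*$ be smooth. Write $S(\theta)=s(\theta,a^*(\theta))$ and $S_a(\theta)=(\partial_as)(\theta,a^*(\theta))$. As a one-form on $\Theta_i$,
$$\alpha=dS-S_a\,da^*,\qquad\text{so that}\qquad\alpha\wedge d\alpha=-dS\wedge dS_a\wedge da^*.\tag{6}$$
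The bracket condition holds wherever $\alpha\wedge d\alpha\ne0$. Hence (i) holds if the efficient action, the level of the signal and the sensitivity of the signal to the action have linearly independent gradients in $\theta_i$ everywhere.

**Example 1.** A single firm has type $x\in[-1,2]^3$ and valuation $x_1a-a^2/2-x_2$, where $a\in[-2,3]$. Thus $x_2$ is a fixed cost. The regulator observes an additive signal with mean $s^0=x_2+x_3a$. The kernel does not depend on $(a,y)$, so $a^*=x_1$. Assume (iii) with $K\subset(0,1)^3$ and $8\delta\mu<1$.

If $x_3$ were publicly known, paying the firm $y-x_3a$ in each period would reimburse its fixed cost without distorting incentives. When $x_3$ is private, no outcome efficient and periodic ex-post incentive compatible mechanism makes the expected total payment vary with $x_2$ at all.

To see this, note that $\alpha=dx_2+x_1dx_3$, and that (i) follows from (6). Three kinds of moves are silent: changing $x_1$; changing $x_3$ when $x_1=0$; and changing $(x_2,x_3)$ with a fixed sum when $x_1=1$. To go from $x$ to $x'$ within $[0,1]^3$:

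1. Move the first coordinate to $0$, and then the third to $x_2'$.
2. Move the first coordinate to $1$, and then exchange the second and third along a straight line.
3. Move the first coordinate to $0$, the third to $x_3'$, and finally the first to $x_1'$.

The total length is at most $6+\sqrt2<8$, so Theorem 3 applies.

The conclusion persists for all $s$ near $s^0$. The map $T_s=(a^*,S,S_a)$ is $C^1$-close to the diffeomorphism $T_{s^0}(x)=(x_1,x_2+x_1x_3,x_3)$, so (i) still holds. On $[0,1]^3$, the map $T_s^{-1}\circ T_{s^0}$ is $C^1$-close to the identity, and its image contains $K$. By (6), it takes silent curves to silent curves. Hence (ii) holds with $\Lambda=8$.

The next example shows that Theorem 1(a) is false without a restriction on recall.

**Example 2.** A single player has type $x\in[-1,1]^d$, $d\ge3$, and valuation $x\cdot a-|a|^2/2$, where $a\in[-2,2]^d$. His next type is $\tfrac12(x_2,\dots,x_d,0)$ plus mean-zero noise with a smooth density supported in $[-\tfrac12,\tfrac12]^d$. Thus $a^*(x)=x$ and $Q(x,a)=W(x)-|x-a|^2/2$. The signal is binary, and $s$ is close to $s^0=\tfrac12+\tfrac14x_1$. The map from the initial type to the means of the first $d$ signals is $C^1$-close to an invertible affine map, so the signals identify the type. By Theorem 1(a), uniqueness nevertheless holds under finite recall for generic $s$.

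Now let the designer keep a vector $\pi\in\mathbb R^d$, starting from $\pi=e_1$. After a report $r$, let $\alpha=\alpha(r)$, with entries $\alpha^1,\dots,\alpha^d$, and put $\beta=\pi_1/\alpha^1$. The designer pays the player $\beta\big(y-s(r,r)+\alpha\cdot r\big)$ and replaces $\pi$ by $\pi'$, where
$$\pi_j'=\frac2\delta\big(\pi_{j+1}-\beta\alpha^{j+1}\big)\quad(j<d),\qquad\pi_d'=0 .$$
At $s^0$, this linear map is nilpotent. For $s$ near $s^0$, every product of $d$ such maps therefore has norm at most $1/2$. Hence $\pi$ and $\beta$ are bounded, uniformly over histories and over $s$ near $s^0$.

By construction, $\pi\cdot x=\beta\alpha\cdot x+\delta\,\pi'\cdot E[x'\mid x]$ for all $x$, where $x'$ is the next type. Truth-telling thus yields $W(x)+\pi\cdot x$. The gain from reporting $r$ once is
$$-\tfrac12|x-r|^2+\beta\big(s(x,r)-s(r,r)-\alpha\cdot(x-r)\big),$$
which is nonpositive when $\|s-s^0\|_2$ is small. For an open set of signal functions, this mechanism is therefore outcome efficient and periodic ex-post incentive compatible, but it is not a dynamic Groves mechanism.

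## 4 Conclusion

Independence is not necessary for the uniqueness of dynamic Groves mechanisms. In the smooth environments of Theorems 1 and 2, correlation that passes through $k$ parameters generically leaves a designer with finite recall only the Groves payoffs, provided that types have at least $k+2$ dimensions. For payoff-irrelevant signals, this number is exact under concavity and monotonicity. With unlimited recall, uniqueness holds on an open set of signals in Example 1 and fails on an open set in Example 2. In particular, the restriction to stationary transfers is a substantive one once signals are present.

The arguments use an action that varies smoothly with the type, an exactly prescribed decision rule, and ex-post incentive constraints. They do not cover finite action sets, approximate efficiency or Bayesian incentive compatibility. A necessary and sufficient condition for uniqueness with signals and unlimited recall also remains to be found.

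## Appendix

**Proof of Lemma 1:** Fix $h$ and $\tau$. By Assumption 1 and the boundedness of transfers, the functions $x\mapsto F_i(h,r_i,(x,\tau))$ are smooth, with gradients bounded uniformly in $h,r_i,\tau$. Their maximum over $r_i$ is $U_i(h,\cdot,\tau)$, which is therefore uniformly Lipschitz. The difference $U_i(h,\cdot,\tau)-F_i(h,x,(\cdot,\tau))$ is nonnegative and vanishes at $x$. Its gradient at an interior $x$ is thus zero whenever it exists. The same holds for its derivative along a curve through $x$. Differentiating (2) with the report held fixed gives (4). Finally, $\beta$ is bounded by Assumption 1, and it is a pointwise limit of Borel difference quotients. *Q.E.D.*

**Proof of Lemma 2:** (a) Let $h$ and $h'$ have length $t$, and take $T$ from Definition 1. For a finite string $\omega$ of further reports and signals, let
$$D_\omega(\theta)=U_i((h,\omega),\theta)-U_i((h',\omega),\theta).$$
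If $\omega$ has length $T-t$, then $D_\omega=0$. Suppose that $D_\omega$ is independent of $\theta_i$ for all strings of length $j+1$, and let $\omega$ have length $j$. Subtract the two formulas (4). By (1) and the induction hypothesis, only the stake terms remain:
$$\partial_iD_\omega=(\beta-\beta')\alpha\quad\text{a.e.}$$
Property R with $H=0$ shows that this gradient vanishes. Since $\Theta_i$ is convex, $D_\omega$ is independent of $\theta_i$. Backward induction to the empty string proves (a).

(b) Fix one history $h_t$ of each length, and put $\Phi^t=W-U_i(h_t,\cdot)$. Subtract (4) for the given mechanism from (4) for the team mechanism. By (a) and (1), for every $\tau$ there is a bounded measurable $\beta$ with
$$\partial_i\Phi^t=\delta(\partial_iP\Phi^{t+1})\circ G+\beta\alpha\quad\text{a.e.}$$
Assumption 1 gives $\delta P\Phi^{t+1}\in\mathcal H$, so $\beta=0$ almost everywhere. Let $L$ be the supremum over $t$ and $\tau$ of the Lipschitz constants of $\Phi^t(\cdot,\tau)$. It is finite by Lemma 1. Assumption 2 gives $|\partial_iP\Phi^{t+1}|\le\lambda L$. Thus $L\le\delta\lambda L$, and so $L=0$. Part (a) extends the conclusion to all histories. *Q.E.D.*

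**Preliminaries for Lemmas 3 and 4:** Fix $i$. A *box* is a nonempty set $C=C_i\times C_{-i}$, where $C_i\subset\operatorname{int}\Theta_i$ is a closed coordinate cube with rational vertices and $C_{-i}$ is the intersection of $\Theta_{-i}$ with a closed rational cube. There are countably many boxes.

For a positive integer $M$, call $(\hat a,s)$ *$(C,M)$-bad* if (5) has a solution with
$$\tau\in C_{-i},\qquad\|H\|_\nu\le Mb_\nu\ \text{ for all }\nu,\qquad|\beta|\le M,\qquad\Big|\int_{C_i}\beta\,dx\Big|\ge\frac1M .$$
Suppose Property R fails through a solution $(\tau,H,\Psi,\beta)$. The interior Lebesgue points $x^0$ of $\beta$ with $\beta(x^0)\ne0$ form a set of positive measure. For any such point and every sufficiently small box $C$ containing $(x^0,\tau)$, the pair is $(C,M)$-bad for some $M$.

When $d\ge k+2$, put $\alpha_0=\partial_i\hat a_1$. Let $\Delta(\theta)$ be the determinant of the first $k+1$ columns of the matrix with rows $\alpha_0,\alpha_1,\dots,\alpha_k$.

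**Lemma A.** *(a) The set of $(C,M)$-bad pairs is closed.*

*(b) Let $d\ge k+2$, and suppose that $\Delta(\cdot,\tau)\ne0$ a.e. on $C_i$ for every $\tau\in C_{-i}$. Let $\gamma_1^N,\dots,\gamma_L^N:\Theta\to\mathbb R^k$ converge in $C^\infty$ to functions that span $\mathbb R^k$ at every point. Let $E^N$ be $k\times m$ matrix functions on $\Theta$ that converge to zero in $C^\infty$. For an integer $\rho\ge1$, define*
$$D^N=N^{-\rho}\sum_{l=1}^L\sin(lNx_d)\,\gamma_l^Ne_1^{\top}+E^N,\qquad s^N(\theta,a)=s(\theta,a)-D^N(\theta)\big(a-\hat a(\theta)\big).\tag{7}$$
*Then $\|s^N-s\|_{\rho-1}\to0$, and for all large $N$ the pair $(\hat a,s^N)$ is not $(C,M)$-bad.*

Proof: (a) Take a convergent sequence of bad pairs with solutions $(\tau^N,H^N,\Psi^N,\beta^N)$. Normalize $\Psi^N$ to vanish at a fixed point. By (5), these functions are uniformly Lipschitz. Along a subsequence, $\tau^N$ converges, $H^N$ converges in $C^\infty$ and $\Psi^N$ converges uniformly, by compactness and the Arzelà–Ascoli theorem. Along a further subsequence, $\beta^N$ converges weak-star in $L^\infty$. Equation (5) passes to the limit in the sense of distributions, and all the bounds are preserved.

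(b) The convergence is immediate. Suppose that $(\hat a,s^N)$ is bad along a subsequence, with solutions $(\tau^N,H^N,\Psi^N,\beta^N)$ and $\tau^N\to\tau$. In the $N$th problem, all functions of $\theta$ are evaluated at $\theta_{-i}=\tau^N$.

The perturbation (7) leaves $G$ unchanged and replaces $\alpha$ by $\alpha+D^N\partial_i\hat a$. Put
$$\eta^N=(\partial_iH^N)\circ G,\qquad\bar\alpha^N=\alpha+E^N\partial_i\hat a .$$
Each derivative of $\eta^N$ is bounded uniformly in $N$, and $\bar\alpha^N\to\alpha(\cdot,\tau)$ in $C^\infty$. Equation (5) becomes
$$\nabla\Psi^N-\eta^N=\beta^N\bar\alpha^N+\beta_0^N\alpha_0,\tag{8}$$
where the scalar $\beta_0^N$ is defined by
$$N^\rho\beta_0^N=\sum_l\sin(lNx_d)\,\beta^N\gamma_l^N.\tag{9}$$

Fix $x^0\in\operatorname{int}C_i$ with $\Delta(x^0,\tau)\ne0$. We show that $\beta^N\to0$ in $L^2$ near $x^0$. On a neighborhood of $x^0$ and for large $N$, there is a unique vector field
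$$X^N=e_d+\sum_{j\le k+1}c_j^Ne_j$$
orthogonal to $\alpha_0$ and to the rows of $\bar\alpha^N$. This is where $d\ge k+2$ is used. These fields converge in $C^\infty$.

Let $w\mapsto\xi^N(\zeta,w)$ be the integral curve of $X^N$ that passes through $(\zeta,x_d^0)$ at $w=x_d^0$, where $\zeta\in\mathbb R^{d-1}$. Its last coordinate is $w$. On a small fixed cube around $x^0$, the maps $\xi^N$ are diffeomorphisms onto sets containing a fixed neighborhood of $x^0$. Each derivative of $\xi^N$ and of its inverse is bounded uniformly in $N$.

By (8), $\partial_w(\Psi^N\circ\xi^N)=(\eta^N\cdot X^N)\circ\xi^N$ almost everywhere. Hence
$$\Psi^N(\xi^N(\zeta,w))=\Psi^N(\zeta,x_d^0)+\int_{x_d^0}^w(\eta^N\cdot X^N)(\xi^N(\zeta,w'))\,dw' .$$
The first term is uniformly Lipschitz and does not depend on $w$. The second is smooth in $(\zeta,w)$, and each of its derivatives is bounded uniformly in $N$. So for almost every $\zeta$, the whole gradient $\nabla\Psi^N(\xi^N(\zeta,\cdot))$ is smooth in $w$, with bounds independent of $N$ and $\zeta$.

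The $k+1$ rows in (8) are uniformly independent near $x^0$, so we can solve (8) for $\beta^N$ and $\beta_0^N$. It follows that, for almost every $\zeta$, the functions
$$f_0(w)=\beta_0^N(\xi^N(\zeta,w)),\qquad f_l(w)=(\beta^N\gamma_l^N)(\xi^N(\zeta,w))$$
agree almost everywhere with smooth functions whose $C^{\rho+1}$ norms are bounded independently of $N$ and $\zeta$.

Equation (9) now reads
$$\sum_{l=1}^Lf_l(w)\sin(lNw)=N^\rho f_0(w).$$
Let $\chi\ge0$ be a smooth cutoff in $w$, supported inside the cube and equal to one near $x_d^0$. For $1\le j\le L$, multiply by $\chi f_j\sin(jNw)$ and integrate. After $\rho+1$ integrations by parts, the right side is $O(1/N)$. On the left side, use
$$2\sin(lNw)\sin(jNw)=\cos((l-j)Nw)-\cos((l+j)Nw)$$
and integrate each oscillating term by parts once. The result is $\frac12\int\chi f_j^2\,dw+O(1/N)$. Thus $\int\chi f_j^2\,dw=O(1/N)$, uniformly in $\zeta$.

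Integrating over $\zeta$ shows that $\beta^N\gamma_j^N\to0$ in $L^2$ near $x^0$ for each $j$. The limits of the $\gamma_j^N$ span $\mathbb R^k$, so $\beta^N\to0$ in $L^2$ near $x^0$. The admissible points $x^0$ form an open set of full measure in $C_i$, and $|\beta^N|\le M$. Therefore $\int_{C_i}\beta^N\to0$, a contradiction. *Q.E.D.*

**Proof of Lemma 3:** Suppose Property R fails. By responsiveness, the Lebesgue point $x^0$ above can be chosen with $\partial_i\hat a(x^0,\tau)\ne0$. Hence $(\hat a,s)$ is $(C,M)$-bad for a box $C$ on which some entry of $\partial_i\hat a$ never vanishes. Fix such a box and $M$, and relabel so that this entry is $\partial\hat a_1/\partial x_1$. By Lemma A(a), it suffices to show that the signal functions that are not $(C,M)$-bad are dense.

We first show that the hypothesis on $\Delta$ in Lemma A(b) holds on a dense set. Given $s$ and a polynomial $\phi$ in one variable, replace $s_l$ by $s_l+\phi(x_d)x_{l+1}$ for $l=1,\dots,k$. Since $d>k+1$, the determinant becomes $\Pi(\theta,\phi(x_d))$. Here $\Pi(\theta,\cdot)$ is a polynomial of degree $k$ that does not depend on $\phi$. Its coefficients are smooth, and its leading coefficient is $\partial\hat a_1/\partial x_1$. On $C$, its roots are therefore uniformly bounded.

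Write $C=I\times C'$, where $I$ is the range of $x_d$ and $C'\subset\mathbb R^{D}$ is the range of all the other coordinates of $\theta$. Fix an integer $J>kD$. For $\mathbf w=(w_1,\dots,w_J)\in I^J$, let
$$Z(\mathbf w)=\big\{(t_1,\dots,t_J):\ \text{for some }\vartheta\in C',\ \ \Pi((w_j,\vartheta),t_j)=0\ \text{ for all }j\big\}.$$
This set is null in $\mathbb R^J$. To see this, cover $C'$ by $O(\varepsilon^{-D})$ subsets of diameter at most $\varepsilon$, and choose a point $\vartheta'$ in each. If $\vartheta$ lies in the subset of $\vartheta'$, then $|\Pi((w_j,\vartheta'),t_j)|=O(\varepsilon)$. So $t_j$ is within $O(\varepsilon^{1/k})$ of one of the $k$ complex roots at $(w_j,\vartheta')$. The measure of $Z(\mathbf w)$ is thus $O(\varepsilon^{J/k-D})$, which tends to zero.

Let $\phi$ range over polynomials of degree less than $J$. For distinct $w_j$, the map $\phi\mapsto(\phi(w_j))_j$ is a linear isomorphism. Hence the closed set
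$$\big\{(\phi,\mathbf w):(\phi(w_j))_j\in Z(\mathbf w)\big\}$$
is null. By Fubini's theorem, its section at almost every $\phi$ is null in $I^J$. For such a $\phi$ and *every* $\vartheta\in C'$, the set $\{w\in I:\Pi((w,\vartheta),\phi(w))=0\}$ is null, because its $J$th power lies in that section. So the perturbed determinant is nonzero a.e. on $C_i$ for every $\tau\in C_{-i}$. There are arbitrarily small such $\phi$.

Now let $s$ satisfy the hypothesis on $\Delta$. Every neighborhood of $s$ contains a ball for some norm $\|\cdot\|_{\rho-1}$. Apply Lemma A(b) with $L=k$, $\gamma_l^N=e_l$ and $E^N=0$. It gives a signal function in this ball that is not $(C,M)$-bad. *Q.E.D.*

**Proof of Lemma 4:** The Bellman operator is a $\delta$-contraction that depends continuously on the environment. Hence $W$ depends continuously on the environment in the supremum norm. By Assumption 1, $PW$ and $Q$ do so in $C^\infty$. Concavity is therefore an open condition. On concave environments, $a^*$ is continuous in $C^\infty$ by the implicit function theorem. Conditions (i) and (ii) of Definition 4 are then open as well.

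Suppose Property R fails in a regular environment. By condition (ii), after relabeling the coordinates of $x$ and $a$, the pair $(a^*,s)$ is $(C,M)$-bad for a box on which $\Delta$ never vanishes. Fix $C$, $M$ and a labeling. Let $\mathcal O$ be the open set of regular environments with $\Delta\ne0$ on $C$. By Lemma A(a), the bad environments form a relatively closed subset of $\mathcal O$. There are countably many such subsets, so it remains to show that each has empty interior.

Take an environment in $\mathcal O$ and $\rho\ge3$. We perturb $v_i$ and $s$ together so that the efficient rule does not change. Let
$$v_i^N(x,a)=v_i(x,a)+N^{-\rho}\sin((k+1)Nx_d)\,a_1,$$
and let $v_j^N=v_j$ for $j\neq i$. Let $W^N$ be the expected discounted sum of these valuations under the original rule $a^*$ and the original $s$. Then $\sup|W^N-W|=O(N^{-\rho})$, so $PW^N\to PW$ in $C^\infty$. Define the row vectors
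$$g^N=\delta(\partial_\sigma PW^N)\circ G,\qquad\varrho^N=\delta\big(\partial_aP(W^N-W)\big)\circ G+(g^N-g)\,(\partial_as)(\theta,a^*(\theta)).$$
We have $g^N\to g$ and $\varrho^N\to0$ in $C^\infty$. By condition (i), $g^N$ never vanishes when $N$ is large.

For $l\le k$, let $\gamma_l^N$ be the projection of $e_l$ on the orthogonal complement of $g^N$. Let
$$\gamma_{k+1}^N=(g^N)^\top/|g^N|^2,\qquad E^N=\gamma_{k+1}^N\varrho^N.$$
These functions satisfy the hypotheses of Lemma A(b) with $L=k+1$. Define $s^N$ by (7) with $\hat a=a^*$, and put
$$Q^N(\theta,a)=\sum_jv_j^N(\theta_j,a)+\delta PW^N(\theta,a,s^N(\theta,a)).$$
Since $s^N=s$ at $a=a^*(\theta)$, we have $Q^N(\theta,a^*(\theta))=W^N(\theta)$. The first-order condition for $Q$ gives
$$\partial_aQ^N(\theta,a^*(\theta))=N^{-\rho}\sin((k+1)Nx_d)\,e_1^\top+\varrho^N-g^ND^N=0 .$$
Moreover, $Q^N\to Q$ in $C^2$, so $Q^N$ is strictly concave in $a$ for large $N$. Thus $a^*(\theta)$ maximizes $Q^N(\theta,\cdot)$, and $W^N$ solves the Bellman equation of the environment $(v^N,s^N)$. The efficient rule of this environment is therefore $a^*$.

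By Lemma A(b), this environment is not $(C,M)$-bad for large $N$. It converges to the original environment in $C^{\rho-1}$, and $\rho$ can be taken arbitrarily large. Hence the bad subset of $\mathcal O$ has empty interior. *Q.E.D.*
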